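# A Pigeonhole Proof of the Characterization of Polynomial-query Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Matsumoto, Shinohara and Takeda proved that, for any kind of queries, a boolean concept class is polynomial-query learnable from a given size bound exactly when every set of candidates has a short query that rejects an inverse polynomial fraction of them under every answer. We give a proof that uses no adversary. It counts how many candidates can be identified with $j$ queries, and reads off a good query at a value of $j$ where this count jumps. We also treat their theorem for targets of unknown size. Two examples show that its notion of specifying queries needs a correction when counterexamples are returned, and we prove the corrected theorem for all kinds of queries.

## 1 Introduction

An experimenter who must decide among many hypotheses would like each experiment to rule out a fair share of them, however it turns out. It is natural to ask whether such an experiment must exist whenever the hypotheses can be told apart efficiently at all. Angluin's model of exact learning [1], in which experiments are queries to a teacher, makes the question precise.

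The first answers concerned particular queries. Angluin [2] and Gavaldà [6] dealt with equivalence queries, Bshouty et al. [4] and Hegedüs [10] with membership queries, and Hellerstein et al. [11] and Hegedüs [10] with the two together. Hayashi, Matsumoto, Shinohara and Takeda [9] gave one characterization for all queries, in terms of *good queries*. Bounds for arbitrary queries were later obtained from the general dimension of Balcázar, Castro and Guijarro [3], and extended by Hanneke [8] and by Guillory and Bilmes [7].

A learner that always has a good query simply keeps asking one. The substance of the characterization is the converse, and the proofs of it known to us all construct an unfavorable run of the learner. In [9], one assumes that no query is good, builds a malicious teacher, adds up the candidates that its answers reject, and derives a contradiction from two survivors. In [3, 7], this argument passes through a dimension defined over all ways of answering. Its shortest forms, for queries with a unique answer, use the majority teacher, as in Bshouty and Makhoul [5], or follow the heaviest branch of an optimal decision tree, as in Szyfelbein [12].

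In this paper we replace that construction by one observation. With no query, one candidate can be identified. With $d$ queries, all $N$ candidates can. So some single additional query raises the number of identifiable candidates by at least $(N-1)/d$, and a strategy achieving this gain must open with a query that rejects that many under every answer. The proof selects no answers, follows no run, and needs no union bound, dimension or argument by contradiction.

The earlier proofs are already elementary, and the bound $(N-1)/d$ is known (see [5, 7]). Counting how many objects $j$ questions can handle is also an old device, familiar from coin-weighing problems. Our contribution is its use to produce the good query, which we have not seen elsewhere, together with the correction in Section 4. The two learning algorithms are those of [9], with small changes. No earlier result is used in the proofs.

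## 2 Preliminaries

We work in the model of [9]. Let $\Sigma=\{0,1\}$. A boolean *concept* is a subset of $\Sigma^n$, and the concepts of a class $\mathcal C$ are represented by strings over a finite alphabet $\Delta$. We write $\mathcal C_n$ for the concepts of $\mathcal C$ over $\Sigma^n$, and $\mathcal C_{m,n}$ for those with a representation of length at most $m$. The *size* of $c\in\mathcal C_n$ is the least $m\ge1$ with $c\in\mathcal C_{m,n}$. Counting strings gives

$$|\mathcal C_{m,n}|\le(|\Delta|+1)^m\le e^{|\Delta|m}.$$

Let $\mathcal Q$ be any set of queries. A query $\sigma$ has a length $\|\sigma\|\ge1$, and it assigns to each $c\in\mathcal C_n$ a nonempty set $c[\sigma]$ of answers that are *possible* for $c$. An answer is "Yes", "No" or a counterexample in $\Sigma^n$. The teacher may return any answer possible for the target $c^*$.

For example, the subset query $\mathrm{SUB}(h)$, for $h\in\mathcal C_n$, is answered by "Yes" if $h\subseteq c^*$ and by any element of $h-c^*$ otherwise. Its length is that of the representation of $h$. Membership, equivalence, superset, disjointness and exhaustiveness queries fit the same pattern. So do the *weak* queries, which return "No" in place of a counterexample.

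As in [9], running time is unrestricted and the model is effective. That is, given $m$ and $n$, one can list $\mathcal C_{m,n}$, list the finitely many queries of length at most $m$, and compute the sets $c[\sigma]$. The *query complexity* of a run is the total length of its queries and counterexamples. Polynomials serve only as upper bounds, so we take them nonzero with nonnegative integer coefficients.

**Definition 1.** *$\mathcal C$ is* polynomial-query learnable using $\mathcal Q$ *if there are a deterministic algorithm and a polynomial $p$ with the following property. For all $m,n$, every target $c^*\in\mathcal C_{m,n}$ and every choice of possible answers, the algorithm on input $n$ asks queries from $\mathcal Q$ and outputs a representation of $c^*$, with query complexity at most $p(m,n)$. We add* with known size *if the algorithm also receives $m$.*

## 3 Good Queries

This section proves the main theorem, Theorem 1 of [9].

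**Definition 2.** *For a set $\mathcal T$ of concepts, let $Cons(\mathcal T,\sigma,\alpha)=\{h\in\mathcal T\mid\alpha\in h[\sigma]\}$. The answer $\alpha$* rejects *the other members of $\mathcal T$. The query $\sigma$ is $\delta$-*good *for $\mathcal T$ if every answer rejects at least $\delta|\mathcal T|$ members of $\mathcal T$.*

**Definition 3.** *A* strategy *is a deterministic rule for asking queries, each depending on the earlier answers, and then naming a concept. It* identifies $S$ with $j$ queries *if, for every target in $S$ and every choice of possible answers, it names the target after at most $j$ queries.*

```
Algorithm LEARNER1(m, n)
  H := C_{m,n};
  while |H| ≥ 2 do
    find a query σ of length ≤ p(m,n) that is 1/q(m,n)-good for H;
    ask σ, receive α, and set H := Cons(H, σ, α);
  return the member of H, if there is one.
```

**Fig. 1.** The greedy learner. Each query is found by exhaustive search.

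**Theorem 1.** *$\mathcal C$ is polynomial-query learnable using $\mathcal Q$ with known size if and only if the following holds.*

*(1) There are polynomials $p$ and $q$ such that, for all $m,n$, every $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$ has a $1/q(m,n)$-good query in $\mathcal Q$ of length at most $p(m,n)$.*

*Proof.* (if part) Run LEARNER1, and write $p,q$ for $p(m,n),q(m,n)$. The target is never rejected. After $t$ queries,

$$|H|\le(1-1/q)^t\,|\mathcal C_{m,n}|\le e^{|\Delta|m-t/q}.$$

Hence the loop ends within $|\Delta|mq$ queries, and the query complexity is at most $|\Delta|mq(p+n)$.

(only if part) Let a learner have query complexity at most $d=p(m,n)$, and let $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$. Allow only queries in $\mathcal Q$ of length at most $d$. Let $s_j$ be the largest cardinality of a subset of $\mathcal T$ that some strategy identifies with $j$ queries. Then $s_0=1$, and the learner shows that $s_d=|\mathcal T|$. So for some $j\in\{1,\dots,d\}$,

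$$s_j-s_{j-1}\ \ge\ \frac{|\mathcal T|-1}{d}\ \ge\ \frac{|\mathcal T|}{2d}.$$

Take a strategy that identifies a set $S\subseteq\mathcal T$ of cardinality $s_j\ge2$ with $j$ queries, and let $\sigma$ be its first query. After any answer $\alpha$, the rest of the strategy identifies $Cons(S,\sigma,\alpha)$ with $j-1$ queries, so this set has at most $s_{j-1}$ members. Thus $\alpha$ rejects at least $s_j-s_{j-1}$ members of $S\subseteq\mathcal T$, and $\sigma$ is $1/(2d)$-good for $\mathcal T$. This is (1) with $q=2p$. □

## 4 Specifying Queries

When $m$ is unknown, the learner tries successive size bounds, and it must test each resulting hypothesis against all of $\mathcal C_n$. Theorem 2 of [9] uses a fixed set of queries for this test. We let the queries depend on earlier answers. After the proof we show that the two versions agree in the usual cases, and that the fixed-set version is false in general.

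**Definition 4.** *A procedure asking queries from $\mathcal Q$* specifies $c\in\mathcal C_n$ at cost $r$ *if, whenever all the answers are possible for $c$, it stops after queries of total length at most $r$, and every other member of $\mathcal C_n$ has been rejected.*

```
Algorithm LEARNER2(n)
  for k := 1, 2, 3, ... do
    if LEARNER1(k, n) returns a concept h then
      run V(h, n), abandoning it as soon as an answer rejects h;
      if it stops without rejecting h, output h and halt.
```

**Fig. 2.** The learner for unknown size.

**Theorem 2.** *$\mathcal C$ is polynomial-query learnable using $\mathcal Q$ if and only if (1) and the following both hold.*

*(2) There are a polynomial $r$ and an algorithm $V$ such that, for all $m,n$ and $c\in\mathcal C_{m,n}$, the procedure $V(c,n)$ specifies $c$ at cost $r(m,n)$.*

*Proof.* (if part) Run LEARNER2 on a target $c^*\in\mathcal C_{m,n}$. It outputs $h$ only when every other concept has been rejected, so $h=c^*$. It halts by round $m$, since in that round LEARNER1 returns $c^*$ and no answer rejects it.

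The complexity bound for LEARNER1 holds for arbitrary answers. The queries of an abandoned run of $V(h,n)$ are an initial segment of those of a run whose answers are all possible for $h$. Hence each of the at most $m$ rounds has query complexity at most $|\Delta|mq(p+n)+(n+1)r$, with $p,q,r$ evaluated at $(m,n)$.

(only if part) Theorem 1 gives (1). For (2), let $V(c,n)$ be the learner itself. If all answers are possible for $c\in\mathcal C_{m,n}$, it outputs $c$ within its polynomial bound. Any unrejected $h\in\mathcal C_n$ could have been the target of the same run, so $h=c$. □

If $\mathcal C_n$ can be listed from $n$, the mere existence of the procedures in (2) is enough, because a cheapest one can be found by searching through finite decision trees. The algorithm of [9] likewise presupposes that its specifying queries can be found.

In [9], condition (2) asks for a *set* $Q$ of queries of total length at most $r(m,n)$. (We read $m$ there as a bound on the size of $c$, as their proof does.) The requirement on $Q$ is stated twice, in words and by a formula:

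- **(W)** Every choice of answers to $Q$ possible for $c$ rejects all other members of $\mathcal C_n$.
- **(F)** No $h\ne c$ in $\mathcal C_n$ has $h[\sigma]=c[\sigma]$ for all $\sigma\in Q$.

Suppose that answers are unique, as they are for membership queries and all weak queries. Then a procedure has only one run with answers possible for $c$, so (W), (F) and Definition 4 coincide. If equivalence queries are available, or both subset and superset queries, weak or not, then all three requirements are met by asking these queries about $c$. In all these cases Theorem 2 is the theorem of [9]. For subset queries alone, however, both (F) and (W) give a false statement.

*Example 1 (with (F), the conditions are not sufficient).* Let $\mathcal C_n$ consist of $\emptyset$, $\Sigma^n$ and $\{0^n\}$, with representations padded so that their sizes are $1$, $n$ and $2^n$, respectively. These concepts form a chain under inclusion. If $|\mathcal T|\ge2$ and $h$ is the top member of $\mathcal T$, then every answer to $\mathrm{SUB}(h)$ rejects a member of $\mathcal T$. So (1) holds with $p=m$ and $q=3$. The single query $\mathrm{SUB}(\Sigma^n)$ has a different answer set for each of the three concepts, so it satisfies (F) for each of them.

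Now take any polynomial-query learner and the target $\emptyset$. For large $n$, the learner cannot afford $\mathrm{SUB}(\{0^n\})$. Answer "Yes" to $\mathrm{SUB}(\emptyset)$ and $1^n$ to $\mathrm{SUB}(\Sigma^n)$. Both answers are also possible for $\{0^n\}$, so the learner fails on one of these two targets.

*Example 2 (with (W), the conditions are not necessary).* Let $\mathcal C_n$ consist of $\emptyset$, $\Sigma^n$ and the sets $c_x=\Sigma^n-\{x\}$ for $x\in\Sigma^n$, all of size $O(n)$. Two queries learn this class. Ask $\mathrm{SUB}(\Sigma^n)$, for which "Yes" identifies $\Sigma^n$. A counterexample $x$ leaves only $\emptyset$ and $c_x$, and $\mathrm{SUB}(c_x)$ separates them.

On the other hand, suppose $Q$ omits $\mathrm{SUB}(c_x)$. Answer "Yes" to $\mathrm{SUB}(\emptyset)$ and $x$ to every other query in $Q$. These answers are possible for both $\emptyset$ and $c_x$. Thus a set satisfying (W) for $\emptyset$ has at least $2^n$ queries.

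The application to equivalence queries in [9] is unaffected. The class $\mathcal C$ has the *approximate fingerprint property* if, for all polynomials $p$ and $q$, there are $m,n$ and $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$ such that every $h\in\mathcal C_{p(m,n),n}$ agrees at some point $w$ with fewer than $|\mathcal T|/q(m,n)$ members of $\mathcal T$.

**Corollary 1 ([2, 6]).** *Equivalence queries suffice for polynomial-query learning of $\mathcal C$ exactly when $\mathcal C$ lacks the approximate fingerprint property.*

*Proof.* One equivalence query specifies any concept, so (2) holds. For an equivalence query about $h$, the answer "Yes" rejects at least $|\mathcal T|-1\ge|\mathcal T|/2$ members of $\mathcal T$. A counterexample $w$ rejects exactly those that agree with $h$ at $w$. Since we may take $q\ge2$, condition (1) is the negation of the property. □

## 5 Conclusion

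Good queries are necessary for learning because the number of identifiable candidates rises from $1$ to $|\mathcal T|$ in polynomially many steps, and one of these steps must be large. Together with the greedy learner, this proves the main theorem of [9] for every kind of query. When the size of the target is unknown, the learner must also be able to confirm a hypothesis, and the examples show that this confirmation has to be adaptive in general.
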